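\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\Al}{\mathcal A}
\newcommand{\Hy}{\mathcal H}
\newcommand{\Pa}{P_{\Al}^{(m)}}
\newcommand{\Ph}{P_{\Hy}^{(m)}}
\newcommand{\Hm}{H_\lambda^{(m)}}
\newcommand{\ot}{\overline\theta}
\newcommand{\ut}{\underline\theta}
\newcommand{\tO}{\widetilde O}
\newcommand{\tX}{\widetilde X}
\newcommand{\Ain}{A_n^{\rm in}}
\newcommand{\Amid}{A_n^{\rm mid}}
\newcommand{\Aout}{A_n^{\rm out}}

\title{Diffusion limits of Hellinger integrals of branching processes\\ beyond the Poisson case}
\author{Claude}
\date{Autonomous unpublished manuscript}

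\begin{document}
\maketitle

\begin{abstract}
Kammerer and Stummer bounded the diffusion limits of Hellinger integrals between two Galton--Watson processes with Poisson offspring and immigration. We determine how far one of the two processes can depart from the Poisson case. We compare two binomially thinned critical processes in the Feller scaling. They have aperiodic offspring laws with a common variance $\sigma^2$ and a common immigration mean $\eta$, and the first has light (for instance Poisson) tails. The two are entirely separated if and only if the offspring tail of the second is not $O(y^{-4}\log^2y)$ or its immigration tail is not $O(y^{-2}\log y)$. For $2\eta\ge\sigma^2$, they are mutually contiguous if and only if both estimates hold with $o$ in place of $O$. Their Hellinger integrals then converge to those of the limit diffusions if and only if the third offspring moments agree. For $0<2\eta<\sigma^2$, this convergence fails whenever the offspring or immigration laws differ. For distinct laws with $\eta>0$ and convergent normalized tails, we compute the limit in closed form. In particular, it has no positive lower bound in terms of the diffusion parameters alone.
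\end{abstract}

\section{Introduction}

For probability measures $P_\Al,P_\Hy$ with densities $p_\Al,p_\Hy$ with respect to a measure $\mu$, and for $\lambda\in\,]0,1[$, the Hellinger integral and the power divergence of order $\lambda$ are
\[
H_\lambda(P_\Al\|P_\Hy):=\int p_\Al^\lambda\,p_\Hy^{1-\lambda}\,d\mu,
\qquad
I_\lambda(P_\Al\|P_\Hy):=\frac{1-H_\lambda(P_\Al\|P_\Hy)}{\lambda(1-\lambda)} .
\]
As $\lambda\uparrow1$, the latter tends to the relative entropy $I(P_\Al\|P_\Hy)$. These quantities control the errors in testing a hypothesis $\Hy$ against an alternative $\Al$, and they characterize contiguity and entire separation; see Liese and Vajda \cite{LV} and Jacod and Shiryaev \cite{JS}.

Kammerer and Stummer \cite{KS10} study them for Galton--Watson processes with immigration (GWI) with Poisson offspring and immigration. Among other things, they follow two nearly critical populations of size of order $m$ over a number of generations of order $m$, so that both converge to Feller diffusions. They obtain an upper bound and a positive lower bound for the limit of the Hellinger integrals, and the exact limit of the relative entropy \cite[Theorems 5.3 and 6.6]{KS10}. All three depend only on the parameters of the diffusions. They mention that their goals may also be reasonable for other offspring and immigration laws; their later paper \cite{KS20} again treats the Poisson case.

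The diffusion approximation itself needs only two offspring moments and one immigration moment. One might therefore expect the results of \cite{KS10} to extend to a similarly large class. We show that they do not, and we identify the class to which the Hellinger limit does extend.

Several earlier results are close to this question. Lockhart \cite{Lo} showed that the generation sizes of a supercritical process essentially allow consistent estimation of only the offspring mean and variance. Winnicki \cite{Wi} treats the corresponding question for critical GWI, and Braunsteins et al.\ \cite{BHK} treat controlled processes. For recent work on estimation at or near criticality, see Barreto-Souza and Chan \cite{BC} and Lu \cite{Lu}. Higher cumulants are known to be detectable from sufficiently many nearly Gaussian increments; see Guttorp and Lockhart \cite{GL} for random walks and Carpentier et al.\ \cite{CDM} for L\'evy processes. Whether a Markov chain and its diffusion limit carry the same information is studied, for other models, by Wang \cite{Wa} and Konakov et al.\ \cite{KMW}.

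For a single sum of $n$ i.i.d.\ variables with skewness $\gamma$, Bobkov, Chistyakov and G\"otze \cite{BCG} proved that the relative entropy to the normal law, if eventually finite, is $\gamma^2/(12n)+o(1/n)$ under a fourth moment. They also showed that no moment of order below four suffices. Convergence in R\'enyi divergence for lattice sums is studied by Fu and Li \cite{FL}. For our problem we need the exact tail condition for the rate $1/n$ in Hellinger distance. It lies between the moment conditions of \cite{BCG}, and at the borderline the constant acquires a second term.

Our main goals are the following. In all of them, $\Hy$ has light tails in the sense of Definition \ref{def}.
\begin{enumerate}
\item[(MG1)] To compute the Hellinger integral of one generation up to an error $o(1/n)$, and from this its diffusion limit (Theorems \ref{thm.one} and \ref{thm.lim}).
\item[(MG2)] To find necessary and sufficient conditions for entire separation and, when the limit diffusions stay positive, for contiguity and for convergence to the Hellinger integral of the diffusions (Theorem \ref{thm.dist}).
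\item[(MG3)] To construct examples for which the lower bound and the relative entropy limit of \cite{KS10} fail, and to describe the effect on the Bayes risk.
\end{enumerate}
Section \ref{sec.setup} contains the setup and the result for one generation, and Section \ref{sec.lim} the diffusion limit. Distinguishability and the examples are treated in Section \ref{sec.dist}, relative entropy in Section \ref{sec.ent}, and Bayesian decisions in Section \ref{sec.app}. The remaining proofs are in the Appendix.

\section{Process setup and a first result}\label{sec.setup}

Fix $\sigma>0$ and $\eta\ge0$.

\begin{defi}\label{def}
A \emph{mechanism} is a pair of laws on $\mathbb N_0$, those of an offspring number $\xi$ and of an immigrant number $\zeta$, such that
\[
E\xi=1,\qquad \operatorname{Var}\xi=\sigma^2,\qquad E\zeta=\eta,
\]
and the support of $\xi$ (which necessarily contains $0$) has greatest common divisor $1$. With $\ell(y):=y^2/(4\sigma^2\log y)$, put
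\[
\Theta(y):=\ell(y)^2P(\xi>y)+\ell(y)P(\zeta>y),\qquad
\ut:=\liminf_{y\to\infty}\Theta(y),\qquad \ot:=\limsup_{y\to\infty}\Theta(y).
\]
The mechanism has \emph{light tails} if $\ot=0$.
\end{defi}

Thus $\ot<\infty$ means that
\begin{equation}\label{tails}
P(\xi>y)=O(y^{-4}\log^2y)\qquad\text{and}\qquad P(\zeta>y)=O(y^{-2}\log y).
\end{equation}
In that case the skewness $\gamma:=E(\xi-1)^3/\sigma^3$ is finite. The tails are light if $E\xi^4+E\zeta^2<\infty$. The Poisson mechanism has $\sigma=\gamma=1$ and $\ot=0$.

As in \cite{KS10}, the symbol $\bullet$ stands for $\Al$ or $\Hy$. Take two mechanisms $(\xi_\bullet,\zeta_\bullet)$ and two constants $\kappa_\bullet\ge0$, which may be equal. Write $\beta\circ N$ for the number of survivors when each of $N$ individuals survives independently with probability $\beta$. For large $m$, consider the GWI
\begin{equation}\label{gwi}
X_{k+1}=\beta_\bullet\circ\Big(\sum_{i=1}^{X_k}\xi_{\bullet,k,i}+\zeta_{\bullet,k}\Big),
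\qquad \beta_\bullet:=1-\frac{\kappa_\bullet}m ,
\end{equation}
built from independent copies of $\xi_\bullet$ and $\zeta_\bullet$. Both processes start from the same deterministic size $X_0=X_0^{(m)}$, where $X_0^{(m)}/m\to x>0$. Fix $t>0$, let $P_\bullet^{(m)}$ be the law of $(X_0,\dots,X_{\lfloor mt\rfloor})$, and put
\[
\Hm:=H_\lambda\big(\Pa\,\|\,\Ph\big).
\]
For every mechanism, $X_{\lfloor m\,\cdot\rfloor}/m$ converges in distribution to the solution of
\begin{equation}\label{sde}
d\tX_v=(\eta-\kappa\tX_v)\,dv+\sigma\sqrt{\tX_v}\,dW_v,\qquad \tX_0=x,
\end{equation}
with $\kappa=\kappa_\bullet$ (Lemma \ref{lem.diff}). For the Poisson mechanism, \eqref{gwi} has Poisson$(\beta_\bullet)$ offspring and Poisson$(\beta_\bullet\eta)$ immigration. This is the model of \cite[Section 5]{KS10}: the parameter called $\sigma$ there is removed by the substitution $(\eta,\kappa_\bullet,t)\mapsto(\eta/\sigma^2,\kappa_\bullet/\sigma^2,\sigma^2t)$.

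We first look at one generation with $n$ parents. Let $K^{n,u}$ be the law of
\[
(1-u/n)\circ(\xi_1+\dots+\xi_n+\zeta).
\]
The transition law of \eqref{gwi} from $n\ge1$ is $K_\bullet^{n,\kappa_\bullet n/m}$. Put
\[
b_n:=\sigma\sqrt{2n\log n},\qquad \Aout:=\{y\in\mathbb Z:|y-n|>b_n\}.
\]
All estimates for $K^{n,u}$ refer to $n\to\infty$ and are uniform for $u$ in bounded subsets of $[0,\infty[$.

\begin{thm}\label{thm.one}
Let $\ot_\Hy=0$, $\ot_\Al<\infty$ and $\lambda\in\,]0,1[$, and write $K_\bullet:=K_\bullet^{n,u_\bullet}$. Then
\[
n\big(1-H_\lambda(K_\Al\|K_\Hy)\big)
=\lambda(1-\lambda)\left[\frac{(u_\Al-u_\Hy)^2}{2\sigma^2}+\frac{(\gamma_\Al-\gamma_\Hy)^2}{12}\right]
+\lambda\,nK_\Al(\Aout)+o(1),
\]
and $\ut_\Al-o(1)\le nK_\Al(\Aout)\le\ot_\Al+o(1)$.
\end{thm}

The term $nK_\Al(\Aout)$ comes from single large families or large groups of immigrants. These are hidden by the Gaussian fluctuations up to size about $b_n$ and are visible above it. The same level $\sqrt{2\log n}$ occurs in the detection of sparse mixtures \cite{DJ}.

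For the proof, write $L:=\log n$ and $z:=(y-n)/(\sigma\sqrt n)$, and put
\[
\varphi_n(y):=\frac{e^{-z^2/2}}{\sigma\sqrt{2\pi n}},\qquad
q(z):=\frac{\eta-u}{\sigma}\,z+\frac\gamma6\,(z^3-3z).
\]
With $z_n:=\sqrt{2L}$ we have $\Aout=\{|z|>z_n\}$. We divide the remaining integers into
\[
\Ain:=\{|z|\le z_n-L^{-1/4}\},\qquad \Amid:=\{z_n-L^{-1/4}<|z|\le z_n\}.
\]
The following decomposition is proved in Appendix \ref{app.one}.

\begin{lem}\label{lem.dec}
If $\ot<\infty$, then $K^{n,u}=G+B$ with nonnegative measures $G,B$ such that
\begin{enumerate}
\item[(a)] $G(y)=\varphi_n(y)\{1+q(z)/\sqrt n+o(n^{-1/2})\}$ uniformly for $|z|\le z_n$;
\item[(b)] $\max_{\Ain}B/\varphi_n\to0$ and $\sum_{\Ain}B^2/\varphi_n=o(1/n)$;
\item[(c)] $B(\Amid)=o(1/n)$;
\item[(d)] $\ut-o(1)\le nK^{n,u}(\Aout)\le\ot+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.one}]
Let $d_\lambda(p,p'):=\lambda p+(1-\lambda)p'-p^\lambda p'^{\,1-\lambda}\ge0$. Then
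\[
1-H_\lambda(K_\Al\|K_\Hy)=\sum_yd_\lambda\big(K_\Al(y),K_\Hy(y)\big).
\]
On $\Ain$ we have $K_\bullet/\varphi_n\to1$ uniformly, by (a) and (b). So Taylor's formula gives, uniformly on $\Ain$,
\[
d_\lambda(K_\Al,K_\Hy)=(1+o(1))\,\frac{\lambda(1-\lambda)}2\,\frac{(K_\Al-K_\Hy)^2}{\varphi_n}.
\]
By (a) and (b) again, $\sqrt n\,(K_\Al-K_\Hy)/\varphi_n-(q_\Al-q_\Hy)$ tends to $0$ in the norm of $\ell^2(\Ain,\varphi_n)$. Under the standard normal law, $z$ and $z^3-3z$ are orthogonal with squared norms $1$ and $6$. Convergence of Riemann sums therefore gives
\[
n\sum_{\Ain}d_\lambda(K_\Al,K_\Hy)=\frac{\lambda(1-\lambda)}2\left[\frac{(u_\Al-u_\Hy)^2}{\sigma^2}+\frac{(\gamma_\Al-\gamma_\Hy)^2}6\right]+o(1).
\]
On $\Amid$, monotonicity of the geometric mean and (a) give
\[
d_\lambda(K_\Al,K_\Hy)\le d_\lambda(G_\Al,G_\Hy)+B_\Al+B_\Hy\le \frac Cn\,(1+z^6)\,\varphi_n+B_\Al+B_\Hy .
\]
By (c), the sum over $\Amid$ is $o(1/n)$. Finally, (d) shows that $K_\Hy(\Aout)=o(1/n)$ and $K_\Al(\Aout)=O(1/n)$. By H\"older's inequality, the sum over $\Aout$ is $\lambda K_\Al(\Aout)+o(1/n)$.
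\end{proof}

\section{Hellinger integrals in the diffusion limit}\label{sec.lim}

As in \cite{KS10}, let
\[
\kappa_\lambda:=\lambda\kappa_\Al+(1-\lambda)\kappa_\Hy,\qquad
\Lambda_\lambda:=\sqrt{\lambda\kappa_\Al^2+(1-\lambda)\kappa_\Hy^2}.
\]
We also use
\[
\nu:=\frac{2\eta}{\sigma^2},\qquad a:=\frac{\Lambda_\lambda-\kappa_\lambda}{\sigma^2},\qquad
s:=\frac{\sigma^2}2\int_0^te^{-\Lambda_\lambda v}\,dv,\qquad
w:=\frac{x\,e^{-\Lambda_\lambda t}}{s(1-as)} .
\]
Note that $0\le as\le1/2$. The Hellinger integral of the two limit diffusions on $[0,t]$ is (see Lemma \ref{lem.closed})
\[
D_\lambda:=(1-as)^{-\nu}\exp\{-a(x+\eta t-sw)\}.
\]
For $c\ge0$, define
\[
r=r(c):=\frac{1-\nu}2+\sqrt{\frac{(1-\nu)^2}4+\frac{2c}{\sigma^2}},\qquad
\Psi_\lambda(c):=\frac1{\Gamma(r)}\int_0^w v^{r-1}e^{-v}\Big(1-\frac vw\Big)^{\nu+r-1}dv,
\]
with $\Psi_\lambda(c):=1$ if $r=0$. Since $\nu+r\ge1$, the number $\Psi_\lambda(c)$ is the mean of a $[0,1]$-valued function of a Gamma$(r)$ variable. This gives the following properties.
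\begin{enumerate}
\item[(p-i)] $0<\Psi_\lambda(c)\le1$, with equality if and only if $c=0$ and $\nu\ge1$.
\item[(p-ii)] $\Psi_\lambda(c)$ and $D_\lambda$ are continuous in $(\lambda,c,t)\in[0,1]\times[0,\infty[\,\times\,]0,\infty[$. Moreover $D_0=D_1=1$, and $\Psi_\lambda(c)\to0$ as $c\to\infty$.
\end{enumerate}
The two mechanisms enter the limit through the single constant
\[
c_\lambda(\theta):=\frac{\lambda(1-\lambda)}{12}\,(\gamma_\Al-\gamma_\Hy)^2+\lambda\theta .
\]

\begin{thm}\label{thm.lim}
Let $\ot_\Hy=0$, $\ot_\Al<\infty$ and $\lambda\in\,]0,1[$.
\begin{enumerate}
\item[(a)] For every $\eta\ge0$,
\[
\liminf_{m\to\infty}\Hm\ \ge\ D_\lambda\,\Psi_\lambda\big(c_\lambda(\ot_\Al)\big)\ >\ 0.
\]
\item[(b)] Suppose that (i) $2\eta\ge\sigma^2$, or (ii) $c_\lambda(\ut_\Al)>0$, or (iii) $\eta>0$ and the two mechanisms differ. Then
\[
\limsup_{m\to\infty}\Hm\ \le\ D_\lambda\,\Psi_\lambda\big(c_\lambda(\ut_\Al)\big).
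\]
\end{enumerate}
In particular, if $\Theta_\Al(y)\to\theta<\infty$ and one of (i)--(iii) holds, then
\begin{equation}\label{limit}
\lim_{m\to\infty}\Hm=D_\lambda\,\Psi_\lambda\big(c_\lambda(\theta)\big).
\end{equation}
\end{thm}

The factor $\Psi_\lambda$ measures the information lost in passing to the diffusion. By Theorem \ref{thm.one}, a generation of size $n$ contributes an additional $c_\lambda(\theta)/n$ to $1-H_\lambda$. Over $mt$ generations these contributions add up to $c_\lambda(\theta)\int_0^tdv/\tX_v$.

\begin{rem}\label{rem.poi}
If both mechanisms are Poisson, then $\Hm\to D_\lambda$ for every $\eta\ge0$. Indeed, summing over paths gives
\[
\Hm=E\exp\Big\{-d_\lambda(\beta_\Al,\beta_\Hy)\sum_{k<\lfloor mt\rfloor}(X_k+\eta)\Big\},
\]
where $X$ is the Poisson process \eqref{gwi} with survival probability $\beta_\Al^\lambda\beta_\Hy^{1-\lambda}=1-\kappa_\lambda/m+O(m^{-2})$. Since $m^2d_\lambda(\beta_\Al,\beta_\Hy)\to\lambda(1-\lambda)(\kappa_\Al-\kappa_\Hy)^2/2$, Lemmas \ref{lem.diff} and \ref{lem.closed} apply. So $D_\lambda$ is the quantity bounded in \cite[Theorem 5.3]{KS10}.
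\end{rem}

\section{Asymptotic distinguishability}\label{sec.dist}

A sequence $(P_m)$ is \emph{contiguous} to $(Q_m)$, written $(P_m)\triangleleft(Q_m)$, if $Q_m(E_m)\to0$ implies $P_m(E_m)\to0$. The sequences are \emph{entirely separated} if, along some subsequence, there are events with $P_m(E_m)\to1$ and $Q_m(E_m)\to0$. We use two standard criteria \cite{LV,JS}. Entire separation holds if and only if $\liminf_mH_\lambda(P_m\|Q_m)=0$ for one, or equivalently all, $\lambda\in\,]0,1[$. Furthermore,
\begin{equation}\label{crit}
(P_m)\triangleleft(Q_m)\quad\Longleftrightarrow\quad
\lim_{\lambda\uparrow1}\ \liminf_{m\to\infty}H_\lambda(P_m\|Q_m)=1 .
\end{equation}

\begin{thm}\label{thm.dist}
Let $\ot_\Hy=0$, let the mechanism under $\Al$ be arbitrary, and fix $\lambda\in\,]0,1[$.
\begin{enumerate}
\item[(a)] For every $\eta\ge0$, the sequences $(\Pa)$ and $(\Ph)$ are entirely separated if and only if $\ot_\Al=\infty$. If $\ut_\Al=\infty$, then $\Hm\to0$.
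\item[(b)] If $2\eta\ge\sigma^2$, then
\[
(\Ph)\triangleleft(\Pa)\iff\ot_\Al<\infty,\qquad\qquad(\Pa)\triangleleft(\Ph)\iff\ot_\Al=0 .
\]
\item[(c)] If $2\eta\ge\sigma^2$, then $\Hm\to D_\lambda$ if and only if $\ot_\Al=0$ and $\gamma_\Al=\gamma_\Hy$. For $\kappa_\Al=\kappa_\Hy$, this is also the exact condition for the total variation distance between $\Pa$ and $\Ph$ to tend to $0$.
\item[(d)] If $0<2\eta<\sigma^2$ and the mechanisms differ, then $\liminf_m\Hm<D_\lambda$, and neither sequence is contiguous to the other.
\end{enumerate}
\end{thm}

For a Poisson hypothesis and $\eta>0$, this determines all alternative mechanisms that have the Hellinger limit studied in \cite{KS10}. If $\eta<1/2$, the Poisson mechanism is the only one. If $\eta\ge1/2$, they are those with
\[
E(\xi-1)^3=1,\qquad P(\xi>y)=o(y^{-4}\log^2y),\qquad P(\zeta>y)=o(y^{-2}\log y).
\]
In the next two examples, $\Hy$ is Poisson, $\eta\ge1/2$, and $\zeta_\Al$ is Poisson too.

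\begin{exa}[Bounded offspring]\label{ex.bdd}
For an integer $k\ge3$, let
\[
p^{(k)}:=\frac1k\,\delta_0+\frac{k-2}{k-1}\,\delta_1+\frac1{k(k-1)}\,\delta_k .
\]
This law has mean $1$, variance $1$ and skewness $k-2$. Mixtures of $p^{(3)}$ and $p^{(k)}$ give every skewness $\gamma_\Al\ge1$. By \eqref{limit}, (p-i) and (p-ii), \emph{every number in $]0,D_\lambda]$ is the limit of $\Hm$ for some bounded offspring law}. All these alternatives have the same offspring mean, offspring variance, immigration law and diffusion limit as the Poisson alternative. So the lower bound of \cite[Theorem 5.3]{KS10} fails in this class, as does every other positive bound in terms of the diffusion parameters.
\end{exa}

\begin{exa}[Three Poisson moments]\label{ex.tail}
Let $l_0,\dots,l_3$ be the cubic Lagrange polynomials for the nodes $0,1,2,3$. For $\alpha>0$, give $\xi_\Al$ the law
\[
p^{(3)}+\sum_{k\ge k_0}\frac{(\log k)^\alpha}{k^5}\Big(\delta_k-\sum_{j=0}^3l_j(k)\,\delta_j\Big).
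\]
Each bracket annihilates the polynomials of degree at most $3$. Also $l_j(k)=O(k^3)$, and $l_2(k)<0$ for $k\ge4$. For large $k_0$ we therefore obtain a probability law with the first three moments of Poisson$(1)$. All its moments of order below $4$ are finite, and $\Theta_\Al(y)\sim(\log y)^{\alpha-2}/64$. There are three cases.
\begin{itemize}
\item If $\alpha<2$, the sequences are mutually contiguous and $\Hm\to D_\lambda$, although $E\xi_\Al^4=\infty$.
\item If $\alpha=2$, contiguity holds in one direction only, and $\Hm\to D_\lambda\Psi_\lambda(\lambda/64)$.
\item If $\alpha>2$, then $\Hm\to0$, even when the two limit diffusions are identical.
\end{itemize}
\end{exa}

\begin{rem}
We do not treat pairs in which neither mechanism has light tails. For $\eta=0$, formula \eqref{limit} is proved only when $c_\lambda(\theta)>0$.
\end{rem}

\section{Power divergences and relative entropy}\label{sec.ent}

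The results above translate directly to the power divergences $I_\lambda$ with $\lambda\in\,]0,1[$. For two Poisson mechanisms, \cite[Theorem 6.6]{KS10} also shows that
\begin{equation}\label{swap}
\lim_{m\to\infty}I(\Pa\|\Ph)=\lim_{\lambda\uparrow1}\lim_{m\to\infty}I_\lambda(\Pa\|\Ph)<\infty .
\end{equation}
This identity does not extend even to the class found in Theorem \ref{thm.dist}(c).

\begin{prop}\label{prop.ent}
Let the mechanism under $\Hy$ be Poisson. If $\Theta_\Al(y)\log y\to\infty$, then $I(\Pa\|\Ph)\to\infty$.
\end{prop}

Take $1<\alpha<2$ in Example \ref{ex.tail}. Every $I_\lambda$ with $\lambda\in\,]0,1[$ then has the same limit as for the Poisson alternative, so the right side of \eqref{swap} is unchanged. The left side is infinite.

\section{Applications}\label{sec.app}

Let $Z_m$ be the density, with respect to $\Ph$, of the absolutely continuous part of $\Pa$. Consider the Bayesian decision problem of \cite[Section 7]{KS10}, and let $\pi_\bullet>0$ be the prior probability of $\bullet$ times the loss for wrongly rejecting it. The Bayes risk is
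\[
\mathcal R_m=\int\min\{\pi_\Hy,\pi_\Al Z_m\}\,d\Ph .
\]
Since \eqref{limit} holds for all orders $\lambda$, it determines the limit of $\mathcal R_m$.

\begin{cor}\label{cor.bayes}
Let $2\eta\ge\sigma^2$, $\ot_\Hy=0$ and $\Theta_\Al(y)\to\theta<\infty$. Let $\tX$ solve \eqref{sde} with $\kappa=\kappa_\Hy$, and let $\widetilde Z$ be the likelihood ratio of the two diffusions on $[0,t]$, evaluated at $\tX$. Put $J:=\int_0^tdv/\tX_v$ and $g:=|\gamma_\Al-\gamma_\Hy|/\sqrt6$, and let $U$ be an independent standard normal variable. Then, under $\Ph$, the variable $Z_m$ converges in distribution to
\[
Z:=\widetilde Z\,\exp\Big\{g\sqrt J\,U-\tfrac12g^2J-\theta J\Big\},
\]
and $\mathcal R_m\to E\min\{\pi_\Hy,\pi_\Al Z\}$.
\end{cor}

For instance, let $\kappa_\Al=\kappa_\Hy$, $\theta=0$ and $\pi_\Al=\pi_\Hy=1/2$. The two diffusions coincide, so their Bayes risk is $1/2$. For the branching processes, with $\Phi$ the standard normal distribution function,
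\[
\lim_{m\to\infty}\mathcal R_m=E\,\Phi\Big(-|\gamma_\Al-\gamma_\Hy|\sqrt{J/24}\Big).
\]
The laws of Example \ref{ex.bdd} make this arbitrarily small.

\appendix
\section{Proofs and auxiliary lemmas}

\subsection{Proofs for Section \ref{sec.setup}}\label{app.one}

Let $\beta=1-u/n$, $Y_0=\beta\circ\zeta$ and $Y_i=\beta\circ\xi_i$ for $1\le i\le n$, all independent. Then $S:=Y_0+\dots+Y_n$ has law $K^{n,u}$. For fixed $\rho>0$, put
\[
N_n(\rho):=nP(\xi>\rho b_n)+P(\zeta>\rho b_n).
\]
Since $\ell(\rho b_n)\sim\rho^2n$,
\begin{equation}\label{NTheta}
(1-o(1))\min\{\rho^{-2},\rho^{-4}\}\,\Theta(\rho b_n)\le nN_n(\rho)\le(1+o(1))\max\{\rho^{-2},\rho^{-4}\}\,\Theta(\rho b_n).
\end{equation}

\begin{lem}\label{lem.jump}
For every mechanism and all fixed $0<\rho<\rho'$,
\[
P(S>n+\rho b_n)\ge(1-o(1))\big(1-e^{-N_n(\rho')}\big).
\]
\end{lem}

\begin{proof}
Let $e_n:=(\rho'-\rho)b_n/2$ and
\[
F_1:=\Big\{\max_{0\le i\le n}Y_i>\rho'b_n\Big\},\qquad
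F_2:=\Big\{\sum_{i=1}^n(Y_i\wedge e_n)\ge n-e_n\Big\}.
\]
On $F_1\cap F_2$ we have $S>(n-e_n)+(\rho'b_n-e_n)=n+\rho b_n$. Both events are increasing in the independent variables $Y_i$. Hence $P(F_1\cap F_2)\ge P(F_1)P(F_2)$, by Harris' inequality.

The sum in $F_2$ has mean at least $n-u-nE\xi^2/e_n=n-o(e_n)$ and variance at most $nE\xi^2=o(e_n^2)$. So $P(F_2)\to1$.

Any given $\lfloor\rho'b_n\rfloor+1$ individuals all survive with probability $1-o(1)$. Thus $\sum_iP(Y_i>\rho'b_n)\ge(1-o(1))N_n(\rho')$. By independence and the concavity of $v\mapsto1-e^{-v}$, it follows that $P(F_1)\ge(1-o(1))(1-e^{-N_n(\rho')})$.
\end{proof}

The next proof uses the classical splitting of a sum into a truncated part and large summands; see Nagaev \cite{Na}.

\begin{proof}[Proof of Lemma \ref{lem.dec}]
Write $\tO(v_n)$ for a quantity bounded in modulus by $CL^Cv_n$ for some constant $C$. Let $T:=\sqrt{n/L}$ and
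\[
G(y):=P\big(S=y,\ \max_iY_i\le T\big),\qquad B:=K^{n,u}-G .
\]
The thinned variables also satisfy \eqref{tails}, so
\[
B(\mathbb Z)\le\varepsilon_n:=\sum_{i=0}^nP(Y_i>T)=\tO(1/n).
\]

\emph{Step 1: the truncated sum.}
Let $\widehat Y_i$ be independent, with the law of $Y_i$ conditioned on $Y_i\le T$, and let $\widehat S$ be their sum. Then $G$ is $1-\tO(1/n)$ times the law of $\widehat S$.

By \eqref{tails}, $E[Y_1^j;Y_1>T]=\tO(n^{(j-4)/2})$ for $0\le j\le3$, and $E[Y_0;Y_0>T]=\tO(n^{-1/2})$. Thinning multiplies the $j$th factorial moment by $\beta^j$. Consequently,
\begin{gather*}
E(\widehat Y_1-1)=-u/n+\tO(n^{-3/2}),\qquad E(\widehat Y_1-1)^2=\sigma^2+\tO(n^{-1}),\\
E(\widehat Y_1-1)^3=\gamma\sigma^3+\tO(n^{-1/2}),\qquad E\widehat Y_0=\eta+\tO(n^{-1/2}).
\end{gather*}
Integrating \eqref{tails} up to $T$ also gives $E\widehat Y_1^4+E\widehat Y_0^2=\tO(1)$.

Let $M(\omega):=E\exp\{\omega(\widehat S-n)/(\sigma\sqrt n)\}$. Take $\omega=z+\mathrm iv$ with $|z|\le2z_n$ and $|v|\le L$. Since $|z|T/\sqrt n$ is bounded, Taylor's formula gives
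\begin{align*}
Ee^{\omega(\widehat Y_1-1)/(\sigma\sqrt n)}&=1+\frac{\omega^2}{2n}+n^{-3/2}\Big(\frac\gamma6\,\omega^3-\frac u\sigma\,\omega\Big)+\tO(n^{-2}),\\
Ee^{\omega\widehat Y_0/(\sigma\sqrt n)}&=1+\frac{\eta\,\omega}{\sigma\sqrt n}+\tO(n^{-1}).
\end{align*}
Hence, uniformly in this range,
\begin{equation}\label{mgf}
M(\omega)=e^{\omega^2/2}\Big\{1+\frac1{\sqrt n}\Big(\frac{\eta-u}\sigma\,\omega+\frac\gamma6\,\omega^3\Big)+\tO(1/n)\Big\}.
\end{equation}

For larger $|v|$, choose a finite subset $F$ of the support of $\xi$ that contains $0$ and has greatest common divisor $1$. If a law gives mass at least $p>0$ to every point of $F$, then its characteristic function $\chi$ satisfies
\begin{equation}\label{cf}
1-|\chi(\vartheta)|^2\ge p^2\sum_{j\in F}(1-\cos j\vartheta)\ge c\,\vartheta^2\qquad(|\vartheta|\le\pi),
\end{equation}
with $c=c(p,F)>0$. For large $n$ and $|z|\le2z_n$, this applies with a fixed $p$ to the law of $\widehat Y_1$ tilted by $e^{z\widehat Y_1/(\sigma\sqrt n)}$. Therefore
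\[
|M(z+\mathrm iv)|\le M(z)e^{-c'v^2}\le2e^{z^2/2-c'v^2}\qquad(|v|\le\pi\sigma\sqrt n)
\]
for some $c'>0$.

For an integer $y=n+z\sigma\sqrt n$, Fourier inversion gives
\[
P(\widehat S=y)=\frac1{2\pi\sigma\sqrt n}\int_{|v|\le\pi\sigma\sqrt n}M(z+\mathrm iv)\,e^{-(z+\mathrm iv)z}\,dv .
\]
The range $|v|>L$ contributes $O(\varphi_n(y)e^{-c'L^2})$. On $|v|\le L$, insert \eqref{mgf} and use $e^{\omega^2/2-\omega z}=e^{-z^2/2-v^2/2}$. The standard normal averages over $v$ of $\omega$ and $\omega^3$ are $z$ and $z^3-3z$. We obtain
\begin{equation}\label{local}
G(y)=\varphi_n(y)\big\{1+q(z)/\sqrt n+\tO(1/n)\big\}\qquad(|z|\le2z_n),
\end{equation}
which proves (a).

Chernoff's inequality and \eqref{mgf} also give
\begin{equation}\label{chern}
P(|\widehat S-n|\ge\rho b_n)\le4n^{-\rho^2}\qquad(0<\rho\le2).
\end{equation}
Use \eqref{local} for $z_n<|z|\le2z_n$ and \eqref{chern} beyond. This yields
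\begin{equation}\label{Gout}
G(\Aout)=O(n^{-1}L^{-1/2}).
\end{equation}

\emph{Step 2: large summands.}
For $A\subset\mathbb Z$, the union bound gives
\begin{equation}\label{union}
B(A)\le\sum_{i=0}^n\sum_{j>T}P(Y_i=j)\,P(S-Y_i\in A-j).
\end{equation}
By \eqref{cf}, applied to the law of $Y_1$, and Fourier inversion, $\max_yP(S-Y_i=y)\le C/\sqrt n$. Thus $B(y)\le C\varepsilon_n/\sqrt n$ for all $y$. On $\Ain$ we have $e^{z^2/2}\le n\exp(-L^{1/4})$ for large $n$. Hence
\[
\max_{\Ain}\frac B{\varphi_n}=\tO\big(e^{-L^{1/4}}\big),\qquad
n\sum_{\Ain}\frac{B^2}{\varphi_n}\le n\varepsilon_n\max_{\Ain}\frac B{\varphi_n}=\tO\big(e^{-L^{1/4}}\big).
\]
This proves (b).

Now let $A\subset\Amid\cup\Aout$, fix $\rho\in\,]0,1[$, and put $\delta:=(1-\rho)/4$. For large $n$ and $T<j\le\rho b_n$, the event $S-Y_i\in A-j$ implies $|S-Y_i-n|\ge2\delta b_n$. If no summand exceeds $T$, this in turn implies $|S-n|\ge\delta b_n$. By \eqref{chern}, the event has probability at most $\varepsilon_n+4n^{-\delta^2}$. So these values of $j$ contribute at most $\varepsilon_n(\varepsilon_n+4n^{-\delta^2})=o(1/n)$ to \eqref{union}, and
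\begin{equation}\label{Bfar}
B(A)\le N_n(\rho)\min\{1,\,C|A|/\sqrt n\}+o(1/n).
\end{equation}
We have $N_n(\rho)=O(1/n)$ and $|\Amid|=O(\sqrt n\,L^{-1/4})$, so (c) follows.

The upper bound in (d) follows from \eqref{Gout}, \eqref{Bfar} and \eqref{NTheta} by letting $\rho\uparrow1$. The lower bound follows from Lemma \ref{lem.jump} with $\rho=1$ and from \eqref{NTheta}, by letting $\rho'\downarrow1$.
\end{proof}

\subsection{Proofs for Section \ref{sec.lim}}

The first two lemmas are known in substance. We state them in the form needed here.

\begin{lem}\label{lem.diff}
For each $m$, consider a Markov chain on $\mathbb N_0$ started at $X_0^{(m)}$, and let $\Delta$ be its increment from state $n$. Suppose that for all $R,\epsilon>0$, uniformly in $n\le Rm$,
\begin{equation}\label{char}
E\Delta=\eta-\frac{\kappa n}m+o(1),\qquad
\frac{E[\Delta^2\wedge m^2]}m=\frac{\sigma^2n}m+o(1),\qquad
E\big[|\Delta|;|\Delta|>\epsilon m\big]=o(1).
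\end{equation}
Then $X_{\lfloor m\,\cdot\rfloor}/m$ converges in distribution to the solution of \eqref{sde}. The chain \eqref{gwi} satisfies \eqref{char} with $\kappa=\kappa_\bullet$.
\end{lem}

\begin{proof}
By \eqref{char}, the truncated drift and variance of the rescaled chain converge locally uniformly, and the rate of jumps larger than $\epsilon$ tends to $0$. Since \eqref{sde} is well posed, the standard convergence theorem for Markov chains applies; see \cite[Section 8.7]{Du} or \cite[Corollary 7.4.2]{EK}.

For \eqref{gwi}, the first relation is immediate. Write $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1:=\sum_{i=1}^n(Y_i-\beta_\bullet),\qquad|\Delta_2|\le\zeta+\kappa_\bullet R .
\]
The variables $\Delta_1^2/m$ are uniformly integrable. To see this, truncate each $Y_i\le\xi_i$ at a fixed level, and use the fourth moment for the bounded part and the variance for the rest. Also $E\Delta_1^2/m=\sigma^2n/m+o(1)$. The third relation now follows from
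\[
E\big[|\Delta|;|\Delta|>\epsilon m\big]\le2\sum_{j=1,2}E\big[|\Delta_j|;|\Delta_j|>\epsilon m/2\big].
\]
The second follows from $\big||\Delta|\wedge m-|\Delta_1|\wedge m\big|\le|\Delta_2|\wedge m$ and $E[\Delta_2^2\wedge m^2]=o(m)$.
\end{proof}

In the rest of this subsection, $\tX$ solves \eqref{sde} with $\kappa=\kappa_\lambda$. Let $\tau_0$ be its hitting time of $0$. For large $R$, let $\tau_R$ be its exit time from $]1/R,R[$. Then $\tau_R\uparrow\tau_0$, and $\tau_0=\infty$ almost surely if $\nu\ge1$. Put
\[
V_c(y):=\frac{\lambda(1-\lambda)(\kappa_\Al-\kappa_\Hy)^2}{2\sigma^2}\,y+\frac cy
=\frac{\Lambda_\lambda^2-\kappa_\lambda^2}{2\sigma^2}\,y+\frac cy .
\]
The first formula below is the bond price formula of Cox, Ingersoll and Ross \cite{CIR}. For formulas of the second type, see Craddock and Lennox \cite{CL}.

\begin{lem}\label{lem.closed}
We have $E\exp\{-\int_0^tV_0(\tX_v)\,dv\}=D_\lambda$, and this is the Hellinger integral of the two limit diffusions. For $c\ge0$,
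\begin{equation}\label{closed}
E\Big[\exp\Big\{-\int_0^tV_c(\tX_v)\,dv\Big\};\ \tau_0>t\Big]=D_\lambda\Psi_\lambda(c).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal L$ be the generator of $\tX$, and let $\psi(y):=y^re^{-ay}$. Since $\frac{\sigma^2}2r(r-1)+\eta r=c$, differentiation gives
\[
(\mathcal L-V_c)\psi=-(\eta a+\Lambda_\lambda r)\,\psi .
\]
The corresponding Girsanov transform, stopped at $\tau_R$, changes the drift to $\eta+\sigma^2r-\Lambda_\lambda y$. The diffusion $X^*$ with this drift does not reach $0$, because $\nu+2r\ge1$. Letting $R\to\infty$, we find by monotone convergence that the left side of \eqref{closed} equals
\[
x^re^{-ax-(\eta a+\Lambda_\lambda r)t}\;E\big[(X_t^*)^{-r}e^{aX_t^*}\big].
\]
The variable $X^*_t/s$ has the law Gamma$(\nu+2r+N)$, where $N$ is Poisson with mean $xe^{-\Lambda_\lambda t}/s=w(1-as)$; see \cite{CIR}. The last display is therefore
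\[
D_\lambda\,w^re^{-w}\sum_{j\ge0}\frac{w^j}{j!}\,\frac{\Gamma(\nu+r+j)}{\Gamma(\nu+2r+j)} .
\]
For $r=0$ this is $D_\lambda$. For $r>0$, write the quotient of Gamma functions as
\[
\frac1{\Gamma(r)}\int_0^1v^{r-1}(1-v)^{\nu+r+j-1}\,dv
\]
and sum over $j$. This gives $D_\lambda\Psi_\lambda(c)$.

The same calculation with $\psi(y)=e^{-ay}$, stopped only at the upper level $R$, gives the first formula. Finally, by Girsanov's formula, the $\lambda$th power of the likelihood ratio $\widetilde Z$ of the two diffusions is $\exp\{-\int_0^tV_0\}$ times the density of the $\kappa_\lambda$-diffusion with respect to the $\kappa_\Hy$-diffusion. This identifies the Hellinger integral.
\end{proof}

Let $K_{\bullet,m}$ be the transition kernel of \eqref{gwi}. Put
\[
Q_m(n,y):=K_{\Al,m}(n,y)^\lambda K_{\Hy,m}(n,y)^{1-\lambda},\qquad h_{m,j}:=Q_m^j1,\qquad h_m:=h_{m,1}.
\]
Then $h_{m,j}(n)\le1$ is the Hellinger integral for $j$ generations started from $n$, and it is nonincreasing in $j$. Below, ``locally uniformly'' means uniformly for $n/m$ in compact subsets of $]0,\infty[$.

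\begin{lem}\label{lem.fk}
Let $\ot_\Hy=0$ and $\ot_\Al<\infty$, and let $V\ge0$ be continuous on $]0,\infty[$. The following hold along any sequence $m\to\infty$.
\begin{enumerate}
\item[(a)] If $m(1-h_m(n))\le V(n/m)+o(1)$ locally uniformly, then
\[
\liminf\Hm\ge E\big[e^{-\int_0^tV(\tX_v)dv};\ \tau_0>t\big].
\]
\item[(b)] If $m(1-h_m(n))\ge V(n/m)-o(1)$ locally uniformly, then
\[
\limsup\Hm\le E\big[e^{-\int_0^{t\wedge\tau_0}V(\tX_v)dv}\big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix a large $R$, and let $\overline K:=\lambda K_{\Al,m}+(1-\lambda)K_{\Hy,m}$. Consider the auxiliary chain that moves by $Q_m(n,\cdot)/h_m(n)$ if $1/R<n/m<R$, and by $\overline K(n,\cdot)$ otherwise.

We check \eqref{char} for this chain with $\kappa=\kappa_\lambda$. It holds for $\overline K$ by averaging. For $1/R<n/m<R$, the measure $\mu:=\overline K(n,\cdot)-Q_m(n,\cdot)$ satisfies $0\le\mu\le\overline K(n,\cdot)$. By Theorem \ref{thm.one}, its mass $1-h_m(n)$ is at most $C_R/m$. For every $\epsilon>0$, therefore,
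\[
\int|\Delta|\,d\mu\le C_R\,\epsilon+\int_{|\Delta|>\epsilon m}|\Delta|\,d\overline K(n,\cdot)=C_R\,\epsilon+o(1).
\]
Since $(\Delta^2\wedge m^2)/m\le|\Delta|$, removing $\mu$ and normalizing changes the three quantities in \eqref{char} by $o(1)$. So the rescaled auxiliary chain converges to $\tX$.

Let $\tau$ be its exit time from $]m/R,Rm[$. The diffusion crosses each endpoint of $]1/R,R[$ immediately after reaching it. Hence $\tau/m$ converges to $\tau_R$, jointly with the path. Write $E^*$ for expectation for the auxiliary chain. For $j\le\lfloor mt\rfloor$, splitting each path at time $j\wedge\tau$ gives
\begin{equation}\label{split}
\Hm=E^*\Big[\prod_{k<j\wedge\tau}h_m(X_k)\cdot h_{m,\lfloor mt\rfloor-(j\wedge\tau)}(X_{j\wedge\tau})\Big].
\end{equation}
Before time $\tau$ we have $\log h_m=-(1-h_m)+O(m^{-2})$.

Take $j=\lfloor mt\rfloor$. For (a), restrict \eqref{split} to $\{\tau>j\}$. For (b), bound its last factor by $1$. Weak convergence gives the two assertions with $\tau_R$ in place of $\tau_0$. Now let $R\to\infty$.
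\end{proof}

The next lemma shows that, when $0$ is accessible and $\eta>0$, a visit near $0$ reveals any difference between the mechanisms.

\begin{lem}\label{lem.zero}
Suppose that $0<\nu<1$ and that the mechanisms differ. Then for every $\delta>0$,
\[
\lim_{\epsilon\downarrow0}\ \limsup_{m\to\infty}\ \max_{n\le\epsilon m}h_{m,\lfloor\delta m\rfloor}(n)=0 .
\]
\end{lem}

\begin{proof}
Fix $0<p<1-\nu$. For $v\ge-1$ and $0<\epsilon'<1$,
\[
(1+v)^p\le1+pv-\tfrac12p(1-p)(1+\epsilon')^{p-2}\,v^2\,\mathbf 1_{\{|v|\le\epsilon'\}} .
\]
For the unthinned $\Hy$-chain, $E\Delta=\eta$. Also $E[\Delta^2;|\Delta|\le\epsilon'n]\sim\sigma^2n$, by \eqref{char} with $m=n$ and $\kappa=0$. Choosing $\epsilon'$ small, we find $c>0$ and $n_0$ such that
\[
E(n+\Delta)^p\le n^p-c\,n^{p-1}\qquad(n>n_0).
\]
Thinning only decreases the left side, so this holds for \eqref{gwi} too.

Start from $n\le\epsilon m$, and let $\tau$ be the first time at which $X\le n_0$ or $X\ge m$. Optional stopping gives
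\begin{equation}\label{stop}
EX_\tau^p+c\,m^{p-1}E\tau\le n^p .
\end{equation}
Hence the $\Hy$-probability of not entering $[0,n_0]$ by time $\delta m/2$ is at most $C_\delta\epsilon^p$. Apply H\"older's inequality to the paths that do not enter, and split the other paths at their entrance time. For fixed $j$ and large $m$, this gives
\[
h_{m,\lfloor\delta m\rfloor}(n)\le(C_\delta\epsilon^p)^{1-\lambda}+\max_{i\le n_0}h_{m,j}(i).
\]
As $m\to\infty$, the laws of $j$ generations started from $i$ converge in total variation to those of the unthinned chains. It therefore suffices to show that the two unthinned chains, started from $i$, have mutually singular laws on infinite paths. Their Hellinger integrals then tend to $0$ as $j\to\infty$.

For the unthinned $\Hy$-chain, \eqref{stop} with $m\to\infty$ shows that $[0,n_0]$ is visited infinitely often. Choose $n_1\ge1$ in the support of $\zeta_\Hy$. Since $P(\xi_\Hy=0)>0$, the chain can move from any state to $n_1$. From $n_1$ it can move to some $n_2>n_1$. So both states are almost surely visited infinitely often.

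Let $f_\bullet$ and $g_\bullet$ be the generating functions of $\xi_\bullet$ and $\zeta_\bullet$. If $f_\Al^{n_i}g_\Al=f_\Hy^{n_i}g_\Hy$ for both $i=1,2$, then $f_\Al=f_\Hy$ and $g_\Al=g_\Hy$. Thus the two transition laws differ at $n_1$ or at $n_2$. The strong law of large numbers for the steps out of that state proves singularity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lim}]
Put $c:=c_\lambda(\ut_\Al)$ and $c':=c_\lambda(\ot_\Al)$. Theorem \ref{thm.one} with $u_\bullet=\kappa_\bullet n/m$ gives, locally uniformly,
\[
V_c(n/m)-o(1)\le m(1-h_m(n))\le V_{c'}(n/m)+o(1).
\]
Part (a) follows from Lemma \ref{lem.fk}(a) and \eqref{closed}.

For (b), in case (i) we have $\tau_0=\infty$. In case (ii), we use that $\int_0^{\tau_0}dv/\tX_v=\infty$ almost surely on $\{\tau_0<\infty\}$. Indeed, where this integral is finite, It\^o's formula shows that $\log\tX_v$ has a finite limit as $v\uparrow\tau_0$. In both cases the bound of Lemma \ref{lem.fk}(b) with $V=V_c$ equals \eqref{closed}.

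There remains case (iii) with $0<\nu<1$. Fix $0<\delta<t$ and use \eqref{split} with $j=\lfloor m(t-\delta)\rfloor$. Distinguish whether by time $j$ there is no exit, an exit at the top, or an exit at the bottom. This gives
\[
\begin{split}
\limsup_m\Hm\le{}&E\big[e^{-\int_0^{t-\delta}V_c(\tX_v)dv};\ \tau_0>t-\delta\big]
+P\Big(\max_{v\le t}\tX_v\ge R\Big)\\
&+\limsup_m\max_{n\le m/R}h_{m,\lfloor\delta m\rfloor}(n).
\end{split}
\]
The last two terms vanish as $R\to\infty$, by non-explosion and Lemma \ref{lem.zero}. The first tends to $D_\lambda\Psi_\lambda(c)$ as $\delta\downarrow0$, by \eqref{closed} and (p-ii).
\end{proof}

\subsection{Proofs for Sections \ref{sec.dist} to \ref{sec.app}}

Let $\mathcal W_m:=[xm/2,2xm]$ and $y_m:=3b_{2xm}$, where $b_n$ is defined by the same formula for real $n>1$. The tails are monotone and $y_{m+1}/y_m\to1$, so
\begin{equation}\label{subseq}
\limsup_{m\to\infty}\Theta_\Al(y_m)=\ot_\Al .
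\end{equation}
We use the event that one generation grows by an unusually large amount:
\[
E_m:=\big\{X_k\in\mathcal W_m\text{ and }X_{k+1}>X_k+2b_{X_k}\text{ for some }k<\lfloor mt\rfloor\big\}.
\]

\begin{lem}\label{lem.event}
Let $\ot_\Hy=0$. Then $\Ph(E_m)\to0$. There is $c>0$ such that
\[
\Pa(E_m)\ge c\min\{\Theta_\Al(y_m),1\}
\]
for all large $m$. Along any subsequence on which $\Theta_\Al(y_m)\to\infty$, we have $\Pa(E_m)\to1$.
\end{lem}

\begin{proof}
Lemma \ref{lem.dec}(d) and a union bound give $\Ph(E_m)\le mt\cdot o(1/m)$.

For $n\in\mathcal W_m$ we have $3b_n\le y_m$, and $\ell(y_m)\sim18xm$. Under $\Al$, therefore, $N_n(3)\ge c_1\Theta_\Al(y_m)/m$ for some $c_1>0$. Lemma \ref{lem.jump} now gives, for some $c_2>0$,
\begin{equation}\label{hazard}
p_m:=\min_{n\in\mathcal W_m}K_{\Al,m}\big(n,\,]n+2b_n,\infty[\,\big)\ge\frac{c_2}m\min\{\Theta_\Al(y_m),m\}.
\end{equation}
Let $0<\delta\le t$ and $j:=\lfloor\delta m\rfloor$, and let $F_m$ be the event that $X_k\in\mathcal W_m$ for all $k<j$. Decomposing $E_m$ by the first index $k$ at which it occurs, and using the Markov property, we get $\Pa(E_m)\ge jp_m\Pa(F_m\setminus E_m)$. Hence
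\[
\Pa(E_m)\ge\frac{jp_m}{1+jp_m}\,\Pa(F_m).
\]
By Lemma \ref{lem.diff}, $\liminf_m\Pa(F_m)$ tends to $1$ as $\delta\downarrow0$. Together with \eqref{hazard}, this proves both claims about $\Pa(E_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.dist}]
(a) If $\ot_\Al<\infty$, then Theorem \ref{thm.lim}(a) excludes entire separation. If $\ot_\Al=\infty$, the events $E_m$ separate the two laws along a subsequence, by \eqref{subseq} and Lemma \ref{lem.event}. If $\ut_\Al=\infty$, they do so along the whole sequence, and H\"older's inequality gives
\[
\Hm\le\Pa(E_m^c)^\lambda+\Ph(E_m)^{1-\lambda}\to0 .
\]

(b) Let $\ot_\Al<\infty$. As $\lambda\downarrow0$, we have $c_\lambda(\ot_\Al)\to0$. By (p-i) and (p-ii), the lower bound in Theorem \ref{thm.lim}(a) then tends to $1$. Since $H_{1-\lambda}(\Ph\|\Pa)=\Hm$, criterion \eqref{crit} gives $(\Ph)\triangleleft(\Pa)$. If $\ot_\Al=0$, the same argument with $\lambda\uparrow1$ gives $(\Pa)\triangleleft(\Ph)$.

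Conversely, $\ot_\Al=\infty$ excludes both contiguities, by (a). If $\ot_\Al>0$, then $\Ph(E_m)\to0$ while $\limsup_m\Pa(E_m)>0$, so $(\Pa)$ is not contiguous to $(\Ph)$.

(c) If $\ot_\Al=0$, then \eqref{limit} and (p-i) show that the limit is $D_\lambda$ exactly when $\gamma_\Al=\gamma_\Hy$. If $\ot_\Al=\infty$, then $\liminf_m\Hm=0$.

Let $0<\ot_\Al<\infty$. By \eqref{subseq} and \eqref{hazard}, there are $c>0$ and a subsequence along which $mp_m\ge c$. Choose a continuous function $f$ with $0\le f\le1$, $f(x)=1$ and support in $[x/2,2x]$. Along the subsequence, Theorem \ref{thm.one} gives
\[
m(1-h_m(n))\ge V_0(n/m)+\lambda c\,f(n/m)-o(1)
\]
locally uniformly. Since $\int_0^tf(\tX_v)\,dv>0$ almost surely and $\tau_0=\infty$, Lemmas \ref{lem.fk}(b) and \ref{lem.closed} give $\liminf_m\Hm<D_\lambda$.

For $\kappa_\Al=\kappa_\Hy$ we have $D_\lambda=1$, and $\Hm\to1$ holds if and only if the total variation distance tends to $0$.

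(d) If $\ot_\Al=\infty$, use (a). Otherwise, Theorem \ref{thm.lim}(b) and the monotonicity in $c$ of \eqref{closed} give $\limsup_m\Hm\le D_\lambda\Psi_\lambda(0)$. Here $\Psi_\lambda(0)$ is the probability that a Gamma$(1-\nu)$ variable is at most $w$. Since $w$ is bounded as a function of $\lambda$, we have $\sup_\lambda\Psi_\lambda(0)<1$. As $D_\lambda\le1$, criterion \eqref{crit} fails in both directions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.ent}]
By Chernoff's inequality, a Poisson variable with mean at most $n+\eta$ exceeds $n+2b_n$ with probability at most $n^{-4+o(1)}$. Thus $\Ph(E_m)\le1/m$ for large $m$. Apply the data processing inequality to the indicator of $E_m$, and use Lemma \ref{lem.event}:
\[
I(\Pa\|\Ph)\ge\Pa(E_m)\log\frac1{\Ph(E_m)}-\log2\ge c\min\{\Theta_\Al(y_m),1\}\log m-\log2 .
\]
Since $\log m\sim2\log y_m$, the right side tends to infinity.
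\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.bayes}]
Integrating out $U$ gives $EZ^\lambda=E[\widetilde Z^\lambda e^{-c_\lambda(\theta)J}]$. By \eqref{closed} and the change of measure at the end of the proof of Lemma \ref{lem.closed}, this equals $D_\lambda\Psi_\lambda(c_\lambda(\theta))$. So \eqref{limit} says that $\int Z_m^\lambda\,d\Ph\to EZ^\lambda$ for all $\lambda\in\,]0,1[$.

Since $\int Z_m\,d\Ph\le1$, the sequence $(Z_m)$ is tight and each $(Z_m^\lambda)$ is uniformly integrable. Every limit point therefore has the same moments of orders $\lambda\in\,]0,1[$ as $Z$. By uniqueness of the Mellin transform, it has the law of $Z$. The claim about $\mathcal R_m$ follows because $v\mapsto\min\{\pi_\Hy,\pi_\Al v\}$ is bounded and continuous.
\end{proof}

\end{document}
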